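\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathbb{N}}
\newcommand\cN{\mathcal{N}}
\newcommand\cP{\mathcal{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\begin{document}

\title{Consistent Localisation of an Off-Grid Source\\ Using Binary Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the discretised Bayesian posterior for the location of a source observed through binary measurements. The posterior is known to be consistent when the source coincides with a discretisation point and the detection model is exact. For a probability of detection that decreases with range, both assumptions are removed. A single deterministic sequence of measurement locations is constructed under which the posterior selects the Voronoi cell containing the source, for every source, every discretisation and every true range profile. The sequence is unbounded and the convergence is subexponential. Both features are shown to be unavoidable without feedback, unless the discretisation points lie on a sphere. A control strategy that uses only the ranking of the cells is then shown to give exponential convergence with bounded locations. For general known detection models and general cells, the best exponent attainable by feedback is determined exactly.
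\end{abstract}

\section{Introduction}
Mobile agents that report only detections and non-detections can locate a signal source by Bayesian updating. The exact posterior is rarely available in closed form, so the search region is usually divided into cells, each represented by one point called its centre. The resulting discrete posterior is consistent if it eventually discards every cell that does not contain the source.

Selvaratnam, Shames, Manton and Ristic \cite[Theorem III.4]{ssmr} prove consistency when the source coincides with a centre, the detection model is known, and the measurement locations satisfy a growth condition. The first hypothesis fails almost surely if the source is drawn from a density. For other sources, they show that periodic locations make the posterior concentrate on the centres of least Kullback-Leibler (KL) divergence \cite[Theorem III.6]{ssmr}. They observe that these need not be the centres nearest the source, so that consistency is not guaranteed. Finding control strategies that do guarantee it is left open in \cite[Section VII]{ssmr}.

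We prove consistency for every source location, without changing the estimator. Our main result, Theorem \ref{th:main}, concerns a probability of detection that decreases with range. It gives one deterministic location sequence that works for all sources and all sets of centres. The true dependence on range need not be known, and wrong cells decay at any prescribed subexponential rate.

Two converses show that this cannot be improved without feedback, unless the centres lie on a sphere. No deterministic sequence that tolerates small model errors has an exponential rate (Theorem \ref{th:rate}). For a generic model, no bounded deterministic sequence is consistent for all sources, even if the model is known exactly (Theorem \ref{th:bounded}). Feedback removes both obstructions. Theorem \ref{th:control} gives a bounded, exponentially consistent control strategy that uses only the ranking of the cells. For general known models and general cells, Theorem \ref{th:general} identifies the best exponent that any strategy can attain. Related work falls into Bayesian and classical strands.

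On the Bayesian side, the case of a source at a centre is well understood. Kakutani's dichotomy \cite{kakutani} already reduces the growth condition of \cite{ssmr} to the divergence of a series. Recent convergence guarantees for mobile search \cite{ziavras} also assume that the readings follow the model of one of the cells. An off-grid source makes the discrete model misspecified. Concentration on KL minimisers then goes back to Berk \cite{berk}, with extensions to dependent data in \cite{shalizi}. When actions depend on beliefs, the posterior can lock onto a wrong model or oscillate \cite{epy,dai}. These works describe the posterior under a given sampling rule, whereas we need a rule that makes the KL minimiser the nearest centre for all sources at once. The closest geometric result we know is that of Dandach and Bullo \cite[Lemma III.3]{dandach}, who show that two range-dependent sensors suffice to decide between their own two Voronoi regions.

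On the classical side, a continuous source location can be estimated without knowing the attenuation law. Chen and Mitra \cite{chen} use symmetry and unimodality for this purpose, and Patra et al.\ \cite{patra} fit a monotone attenuation function. Both construct new estimators, and neither concerns the fixed-grid posterior. The principle that a symmetric design protects against a wrong link function is familiar in regression \cite{liduan}.

Several of our tools are borrowed. Lemma \ref{lem:reflect} is the two-point reflection argument of rearrangement theory \cite{baernstein}. Theorem \ref{th:general} adapts max-min sequential design with sparse exploration \cite{chernoff,kiefer}, and decides membership of closed sets in the manner of \cite{dembo}. Appendix \ref{app:odd} is modelled on the fact that a function whose spherical means vanish on a hyperplane is odd (see \cite{aq}). There we need a version for a single radial kernel.

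Section \ref{sec:prob} fixes the model, and Section \ref{sec:est} proves the general result and the main theorem. The converses are in Section \ref{sec:nec} and the control strategy is in Section \ref{sec:control}. Section \ref{sec:ex} treats specific sensors, and Section \ref{sec:conc} concludes.

\section{Problem formulation}\label{sec:prob}
We write $\N_M=\{1,\dots,M\}$, and $B(x,r)$ for an open Euclidean ball. Let $q\in\{2,3\}$. The source $s$ is a fixed point of a compact set $S\subset B(0,D)\subset\R^q$. There are $M\ge2$ distinct centres $c_1,\dots,c_M\in S$, and closed cells $C_i\ni c_i$ whose union is $S$.

At step $k$ an agent at $\xi_k\in\R^q$ reports $d_k\in\{0,1\}$. A \emph{strategy} specifies the conditional law $\pi_k$ of $\xi_k$ given the earlier locations and readings. A deterministic sequence is the case in which each $\pi_k$ is a point mass fixed in advance. Given $\xi_k$ and the past, $d_k=1$ with probability $\ell(s,\xi_k)$.

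The estimator uses a model $\hat\ell$, which may differ from $\ell$. Both are continuous functions from $\R^q\times\R^q$ to $(0,1)$. Starting from a strictly positive prior $\hat p_0$, the posterior on $\N_M$ is updated as in \cite{ssmr}:
\begin{equation}\label{eq:bayes}
\hat p_k(i)\propto \hat p_{k-1}(i)\,\hat\ell(c_i,\xi_k)^{d_k}\,[1-\hat\ell(c_i,\xi_k)]^{1-d_k}.
\end{equation}

\section{Estimation of source location}\label{sec:est}
\subsection{Definitions and basic quantities}
\begin{definition}
A strategy is \emph{consistent at $s$} if $\hat p_n(i)\to0$ almost surely (a.s.) for every $i$ with $s\notin C_i$. It is \emph{exponentially consistent at $s$} if $\limsup_n n^{-1}\ln\hat p_n(i)<0$ a.s.\ for every such $i$. Either property holds \emph{on $S$} if it holds at every $s\in S$.
\end{definition}
The first notion is \cite[Definition III.2]{ssmr}. Put
\[
\theta_i(\xi):=\ln\frac{\hat\ell(c_i,\xi)}{1-\hat\ell(c_i,\xi)},\qquad \psi(u):=\ln(1+e^u).
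\]
The log-likelihood of $c_i$ for a reading $d$ at $\xi$ is $d\theta_i(\xi)-\psi(\theta_i(\xi))$. The expected evidence against $i$ and in favour of $j$ is therefore
\begin{equation}\label{eq:h}
h_{ij}(s,\xi):=\ell(s,\xi)(\theta_j-\theta_i)-\psi(\theta_j)+\psi(\theta_i)
=\int_{\theta_i}^{\theta_j}[\ell(s,\xi)-\psi'(u)]\,du,
\end{equation}
where $\theta_i,\theta_j$ are evaluated at $\xi$. This is the KL divergence of centre $i$ minus that of centre $j$. Since $0<\psi'<1$,
\begin{equation}\label{eq:hbound}
|h_{ij}(s,\xi)|\le|\theta_j(\xi)-\theta_i(\xi)|.
\end{equation}

\begin{lemma}\label{lem:lln}
If the $\theta_i(\xi_k)$ are bounded by a constant, then a.s.
\[
\ln\frac{\hat p_n(j)}{\hat p_n(i)}=\sum_{k=1}^n\int h_{ij}(s,\xi)\,\pi_k(d\xi)+O(n^{2/3}).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:bayes}, the left side minus the sum is a martingale with bounded increments. By the Azuma-Hoeffding inequality \cite{hoeffding}, it differs from its initial value by more than $n^{2/3}$ with probability at most $2e^{-cn^{1/3}}$, for some $c>0$. The Borel-Cantelli lemma finishes the proof.
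\end{proof}

\subsection{General probability of detection}
Suppose that $\ell$ is known to the controller and that the agents are confined to a compact set $X$. Let $J(s):=\{j: s\in C_j\}$. Consistency is vacuous when $J(s)=\N_M$, so we exclude such sources in this subsection. For $j\in J\subsetneq\N_M$ and $y\in S$, define
\[
\Gamma_{J,j}(y):=\max_\nu\ \min_{i\notin J}\int h_{ij}(y,\xi)\,\nu(d\xi),
\qquad \Gamma(s):=\max_{j\in J(s)}\Gamma_{J(s),j}(s),
\]
where $\nu$ ranges over the probability measures on $X$. The maximum exists by weak compactness. Each $\Gamma_{J,j}$ is continuous, because $h_{ij}$ is uniformly continuous on $S\times X$. Let $P_n:=\sum_{i\notin J(s)}\hat p_n(i)$ be the mass of the wrong cells.

\begin{theorem}[Optimal Exponent]\label{th:general}
Assume that distinct points $y\in S$ give distinct functions $\ell(y,\cdot)$ on $X$. Every strategy confined to $X$ satisfies
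\[
\limsup_{n\to\infty}\frac1n\ln\frac{1-P_n}{P_n}\le\Gamma(s)\quad\text{a.s.}
\]
There is one such strategy under which, for every $s$, the limit exists a.s.\ and equals $\Gamma(s)$. Hence exponential consistency on $S$ is attainable if and only if $\Gamma$ is everywhere positive.
\end{theorem}
\begin{proof}
Let $\bar\pi_n:=n^{-1}\sum_{k\le n}\pi_k$. Lemma \ref{lem:lln} gives
\begin{equation}\label{eq:odds}
\frac1n\ln\frac{1-P_n}{P_n}=\max_{j\in J(s)}\min_{i\notin J(s)}\int h_{ij}(s,\xi)\,\bar\pi_n(d\xi)+o(1),
\end{equation}
which proves the upper bound.

To attain it, take a sequence $(x_a)_{a\in\N}$ dense in $X$. At the times that are perfect squares, follow a fixed schedule that visits every index $a$ infinitely often. Let $N_{a,n}$ be the number of scheduled visits to $x_a$ before time $n$, and let $\bar d_{a,n}$ be the mean of those readings. Define
\[
T_n:=\{y\in S:\ |\ell(y,x_a)-\bar d_{a,n}|\le N_{a,n}^{-1/3}\text{ for all $a$ with }N_{a,n}\ge a\}.
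\]
A mean of $N$ readings errs by more than $N^{-1/3}$ with probability at most $2e^{-2N^{1/3}}$ \cite{hoeffding}. This is summable over the pairs $(a,N)$ with $a\le N$. Since each $N_{a,n}\to\infty$, a.s.\ $s\in T_n$ for all large $n$. Any limit point $y$ of points $y_n\in T_n$ then satisfies $\ell(y,x_a)=\ell(s,x_a)$ for all $a$, so $y=s$. Thus $T_n$ shrinks to $s$. The cells are closed, so $J_n:=\{j:C_j\cap T_n\ne\emptyset\}$ eventually equals $J(s)$.

At a non-square time $n$, let $j_n$ be the smallest index that maximises $j\mapsto\Gamma_{J_n,j}(y)$ over $J_n$ for at least one $y\in T_n$. Pick $y_n\in T_n$, and let $\pi_n$ attain $\Gamma_{J_n,j_n}(y_n)$. If $T_n=\emptyset$ or $J_n=\N_M$, measure at $x_1$ instead. These choices depend on finitely many binary readings, so they are measurable.

For large $n$, the candidates for $j_n$ are exactly the maximisers at $s$. All of these qualify because $s\in T_n$, and no other index does, by continuity. So $j_n$ is eventually a constant $j$ with $\Gamma_{J(s),j}(s)=\Gamma(s)$. Along non-square times, $\int h_{ij}(s,\cdot)\,d\pi_n\ge\Gamma(s)-o(1)$ for each $i\notin J(s)$. The squares have density zero, and \eqref{eq:odds} gives the result.
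\end{proof}

\begin{remark}
This strategy needs the true model and keeps a second, grid-free estimate $T_n$ of the source. It therefore serves mainly as a benchmark. The strategies of Theorems \ref{th:main} and \ref{th:control} need neither.
\end{remark}

\subsection{Range dependent probability of detection}
A \emph{profile} is a continuous, strictly decreasing function from $[0,\infty)$ to $(0,1)$. From now on
\[
\ell(s,\xi)=\rho(\|s-\xi\|),\qquad \hat\ell(s,\xi)=\hat\rho(\|s-\xi\|)
\]
for a true profile $\rho$ and an assumed profile $\hat\rho$. The cells are the Voronoi cells
\[
C_i=\{x\in S:\Delta_i(x)=0\},\qquad \Delta_i(x):=\|x-c_i\|-\min_l\|x-c_l\|.
\]

\begin{corollary}\label{cor:known}
If $\hat\rho=\rho$, some strategy confined to $S$ is exponentially consistent on $S$.
\end{corollary}
\begin{proof}
Take $X=S$. The function $\ell(y,\cdot)$ determines $y$ as its unique maximiser. If $s\in C_j\setminus C_i$, then $\theta_i(s)<\theta_j(s)$, and $\psi'(u)<\rho(0)=\ell(s,s)$ for $u<\theta_j(s)$. So $h_{ij}(s,s)>0$ by \eqref{eq:h}. The point mass at $s$ shows that $\Gamma(s)>0$.
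\end{proof}

We now dispense with feedback and with knowledge of $\rho$. Let $H_{ij}$ be the hyperplane of points equidistant from $c_i$ and $c_j$, and let $\sigma_{ij}$ be the reflection in it.

\begin{lemma}[Mirror Pairs]\label{lem:reflect}
Let $\|s-c_j\|<\|s-c_i\|$ and $\sigma=\sigma_{ij}$. Then
\[
h_{ij}(s,\xi)+h_{ij}(s,\sigma\xi)=\big|\rho(\|s-\xi\|)-\rho(\|\sigma s-\xi\|)\big|\,\big|\theta_j(\xi)-\theta_i(\xi)\big|,
\]
and this is strictly positive for $\xi\notin H_{ij}$.
\end{lemma}
\begin{proof}
The reflection exchanges $\theta_i$ and $\theta_j$, and $\|s-\sigma\xi\|=\|\sigma s-\xi\|$. The terms in $\psi$ cancel, leaving the stated product without absolute values. Both factors are positive on the open side of $H_{ij}$ containing $s$ and $c_j$. Both are negative on the other side.
\end{proof}

Lebesgue measure is invariant under all the reflections, but it cannot be normalised. We approximate it by the tapered weights
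\[
w_R:=\frac1R\sum_{r=1}^R\mathbf 1_{B(0,r)},\qquad R\in\N.
\]
Call $\hat\rho$ \emph{admissible} if $\hat\rho(\infty)>0$ and $\hat\rho(r)-\hat\rho(\infty)=o(r^{2-q})$ as $r\to\infty$. In the plane this asks only for a positive background detection rate. It restricts the profile chosen by the designer, and places no condition on the true one. Fix any $0<r_1<r_2$, and define the \emph{contrast} $\gamma(\rho):=\rho(r_1)-\rho(r_2)>0$.

\begin{lemma}\label{lem:drift}
Let $\hat\rho$ be admissible. There are numbers $\epsilon_R\to0$, and $\kappa(\delta)>0$ for each $\delta>0$, independent of $\rho$ and $s$, with the following property. If $R\ge 8D+2r_2$, $\|m\|\le D$ and $\|s-c_i\|-\|s-c_j\|\ge\delta$, then
\[
\int h_{ij}(s,\xi)\,w_R(\xi-m)\,d\xi\ \ge\ \gamma(\rho)\kappa(\delta)-\epsilon_R .
\]
If $m\in H_{ij}$, the term $\epsilon_R$ can be omitted.
\end{lemma}
\begin{proof}
Write $h=h_{ij}(s,\cdot)$, $\sigma=\sigma_{ij}$ and $w=w_R(\cdot-m)$. A change of variables gives
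\begin{equation}\label{eq:split}
\int hw=\frac12\int(h+h\circ\sigma)\,w+\frac12\int h\,(w-w\circ\sigma).
\end{equation}
Since $\sigma$ fixes the midpoint of $c_i$ and $c_j$, both $\sigma s$ and $\sigma m$ have norm at most $3D$.

For the first term, let $A_t$ be the symmetric difference of $B(s,t)$ and $B(\sigma s,t)$. Then
\[
\big|\rho(\|s-\xi\|)-\rho(\|\sigma s-\xi\|)\big|=\int_0^\infty\mathbf 1_{A_t}(\xi)\,(-d\rho(t)).
\]
For $t\le r_2$ and $\xi\in A_t$, we have $w(\xi)\ge1-\|\xi-m\|/R\ge\frac12$. By Lemma \ref{lem:reflect}, the first term of \eqref{eq:split} is at least
\[
\gamma(\rho)\min_{t\in[r_1,r_2]}\ \frac14\int_{A_t}|\theta_j-\theta_i|\,d\xi .
\]
The last integral is continuous in $(s,t)$. It is positive when $s\notin H_{ij}$, because $A_t$ then has positive volume. By compactness, a quarter of it has a positive lower bound $\kappa(\delta)$ over all $i,j$, all $t\in[r_1,r_2]$, and all $s\in S$ with $\|s-c_i\|-\|s-c_j\|\ge\delta$.

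For the second term, note that $w\circ\sigma=w_R(\cdot-\sigma m)$, which equals $w$ if $m\in H_{ij}$. In general $|w-w\circ\sigma|\le(1+4D)/R$, and this difference vanishes outside $B(0,R+3D)$. Let $F(r)$ be the log-odds of $\hat\rho(\max\{r,0\})$ minus the log-odds of $\hat\rho(\infty)$. By \eqref{eq:hbound},
\[
|h(\xi)|\le F(\|\xi\|-D)-F(\|\xi\|+D).
\]
Lemma \ref{lem:shell} now bounds the second term in absolute value by
\[
\epsilon_R:=\frac CR\Big(1+\int_0^{R+3D}r^{q-2}F(r)\,dr\Big),
\]
with $C$ depending only on $D$ and $\hat\rho$. Admissibility gives $r^{q-2}F(r)\to0$, so $\epsilon_R\to0$.
\end{proof}

\begin{theorem}[Posterior Consistency for Every Source]\label{th:main}
Let $a_n>0$ satisfy $a_n\to\infty$ and $a_n/n\to0$. There is a deterministic sequence $(\xi_k)$, depending only on $q$ and $(a_n)$, with the following property. For every $S$, every set of centres, every prior, every admissible $\hat\rho$, every true profile $\rho$ and every $s\in S$,
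\[
\|s-c_j\|<\|s-c_i\|\quad\Longrightarrow\quad \hat p_n(i)\le e^{-a_n}\hat p_n(j)\ \text{ for all large $n$, a.s.}
\]
In particular the sequence is consistent on $S$, and $\hat p_n(j)\to1$ a.s.\ if $c_j$ is the unique nearest centre.
\end{theorem}
\begin{proof}
For $R\in\N$, put $\tau=R^{-q}$. The \emph{sweep of order $R$} lists the points of $\tau\mathbb Z^q\cap B(0,r)$ for $r=1,\dots,R$ in turn. Its length satisfies
\begin{equation}\label{eq:length}
1\le N_R\le CR\,(R/\tau)^q\le CR^{13}.
\end{equation}
Choose non-decreasing positive integers $R_n\to\infty$ so slowly that $R_n\le1+\ln n$ and $a_nR_n^q/n\to0$. Let $(\xi_k)$ be the concatenation of the sweeps of orders $R_1,R_2,\dots$.

Now fix the data in the statement and write $h=h_{ij}(s,\cdot)$. The constants below may depend on these data. The sum of $h$ over a sweep of order $R$ is $R\sum_{x\in\tau\mathbb Z^q}w_R(x)h(x)$.

By \eqref{eq:h}, $w_Rh$ is a signed sum of four products, each of which contains $w_R$. Every factor has the form $F(\|\xi-y\|)$, where $\|y\|\le D$ and $F$ is non-increasing and bounded uniformly in $R$. Moving $\xi$ to its nearest lattice point changes such a factor by at most $F(\|\xi-y\|-\tau)-F(\|\xi-y\|+\tau)$, where $F(r):=F(0)$ for $r<0$. It leaves $w_Rh$ unchanged if $\|\xi\|\ge R+1$. Applying Lemma \ref{lem:shell} to each $F-\inf F$ gives
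\[
\Big|\tau^q\sum_{x\in\tau\mathbb Z^q}w_R(x)h(x)-\int w_Rh\Big|\le C\tau R^{q-1}=\frac CR .
\]
Combine this with Lemma \ref{lem:drift} for $m=0$, and with \eqref{eq:length}. There is $c>0$ such that the average of $h$ over a sweep of order $R$ is at least $cR^{-q}$ for all large $R$.

The first $n$ locations belong to sweeps of order at most $R_n$. Only finitely many sweeps violate the bound just proved, and the last, incomplete sweep has $O(\ln^{13}n)$ points. Since $h$ is bounded,
\[
\sum_{k=1}^nh(\xi_k)\ge\frac{cn}{R_n^q}-O(\ln^{13}n).
\]
The $\theta_i$ are bounded because $\hat\rho(\infty)>0$. Lemma \ref{lem:lln} gives $\ln[\hat p_n(j)/\hat p_n(i)]\ge cn/(2R_n^q)\ge a_n$ for all large $n$, a.s.
\end{proof}

\begin{remark}
The posterior eventually ranks all centres by their distance from the source. The envelope condition $\hat\ell\ge\ell$ of \cite[Section V]{ssmr} is not needed.
\end{remark}

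\section{Necessary conditions on measurement locations}\label{sec:nec}
The sequence above is unbounded, and its rate is subexponential. We now determine when these features can be avoided. Throughout this section $S$ is convex with non-empty interior, $\hat\rho(\infty)>0$, and $(\xi_k)$ is deterministic. Sets of profiles carry the uniform norm. The centres are \emph{cospherical} if some point of $\R^q$ is equidistant from all of them. This fails for any grid with three centres in a row.

\subsection{Limiting distributions of locations}
Let $\cN$ be the set of vague limit points of the empirical measures $n^{-1}\sum_{k\le n}\delta_{\xi_k}$. Its elements have mass at most one, and every subsequence has such a limit point. By \eqref{eq:hbound}, $h_{ij}(s,\cdot)$ vanishes at infinity. So along a subsequence that converges to $\nu\in\cN$, Lemma \ref{lem:lln} gives
\begin{equation}\label{eq:limit}
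\frac1n\ln\frac{\hat p_n(j)}{\hat p_n(i)}\to\int h_{ij}(s,\xi)\,\nu(d\xi)\quad\text{a.s.}
\end{equation}

For $i\neq j$, let $U_{ij}$ be the set of interior points of $S$ whose nearest centres are exactly $c_i$ and $c_j$. It is relatively open in $H_{ij}$. Call $i$ and $j$ \emph{adjacent} if $U_{ij}\ne\emptyset$. Call a measure \emph{symmetric} if it is invariant under $\sigma_{ij}$ for every adjacent pair.

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item If $s\in S\setminus C_i$, then $\|s-c_j\|<\|s-c_i\|$ for some $j$ adjacent to $i$.
\item If a non-zero finite symmetric measure exists, the centres are cospherical.
\end{enumerate}
\end{lemma}
\begin{proof}
The interior points of $S$ whose only nearest centre is $c_i$ form a non-empty open set. Choose $y$ in this set and outside the affine hulls of the sets $\{s\}\cup(H_{ij}\cap H_{il})$, for distinct $i,j,l$. This is possible because each hull has dimension below $q$. The segment from $y$ to $s$ leaves $C_i$ at a point $x\ne s$, which is interior to $S$. By the choice of $y$, the point $x$ lies on exactly one $H_{ij}$, so $x\in U_{ij}$. The affine function $\|\cdot-c_j\|^2-\|\cdot-c_i\|^2$ is positive at $y$ and zero at $x$. It is therefore negative at $s$.

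For the second part, let $\nu$ be such a measure. The function $x\mapsto\int e^{-\|x-\xi\|^2}\nu(d\xi)$ is positive and continuous, and it vanishes at infinity. Its maximisers form a non-empty compact set, invariant under $\sigma_{ij}$ for each adjacent pair. The centre of the smallest closed ball containing this set is fixed by these reflections, so it is equidistant from any two adjacent centres. Repeated use of the first part with $s=c_1$ joins every index to $1$ through adjacent pairs.
\end{proof}

For a finite measure $\nu$, define the signed measure $\lambda_{ij}:=(\theta_j-\theta_i)\nu$. Call it \emph{odd} if its image under $\sigma_{ij}$ is $-\lambda_{ij}$. The function $\theta_j-\theta_i$ changes sign under $\sigma_{ij}$ and vanishes only on $H_{ij}$, which $\sigma_{ij}$ fixes pointwise. Hence
\begin{equation}\label{eq:odd}
\lambda_{ij}\text{ is odd}\quad\Longrightarrow\quad\nu\text{ is invariant under }\sigma_{ij}.
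\end{equation}

\begin{lemma}\label{lem:tie}
If the sequence is consistent at a dense set of sources in $S$, then every $\nu\in\cN$ satisfies
\begin{equation}\label{eq:tie}
\int\rho(\|s-\xi\|)\,\lambda_{ij}(d\xi)=\int[\psi(\theta_j)-\psi(\theta_i)]\,d\nu
\qquad\text{for all adjacent $i,j$ and all $s\in U_{ij}$.}
\end{equation}
\end{lemma}
\begin{proof}
A point of $U_{ij}$ is a limit of sources $s$ at which the sequence is consistent and whose only nearest centre is $c_j$. For these sources $\hat p_n(j)\to1$, so $\int h_{ij}(s,\cdot)\,d\nu\ge0$ by \eqref{eq:limit}. Approaching from $C_i$ gives the opposite inequality. The integral is continuous in $s$, so it vanishes on $U_{ij}$. This is \eqref{eq:tie}.
\end{proof}

\subsection{Inexact knowledge of the profile}
\begin{theorem}[Limit on the Rate]\label{th:rate}
Fix $\hat\rho$ and a deterministic sequence.
\begin{enumerate}
\item Suppose the sequence is consistent on $S$ for all true profiles in a non-empty open set. Then every $\nu\in\cN$ is symmetric. If in addition the centres are not cospherical, then $\cN=\{0\}$, and $n^{-1}\ln\hat p_n(i)\to0$ a.s.\ for all $i$, $s$ and $\rho$.
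\item The sequence is exponentially consistent on $S$ for every true profile if and only if every $\nu\in\cN$ is symmetric and satisfies $\nu(\R^q\setminus H_{ij})>0$ for all adjacent $i,j$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\rho_0$ in the open set. For some $\beta>0$, the set also contains $\rho_0(r)+\beta e^{-kr^2}$ for every $k\in\N$. The right side of \eqref{eq:tie} does not depend on the true profile. Subtracting two instances of \eqref{eq:tie} gives
\[
\int e^{-k\|s-\xi\|^2}\lambda_{ij}(d\xi)=0\qquad(s\in U_{ij},\ k\in\N).
\]
By Lemma \ref{lem:gauss} and \eqref{eq:odd}, $\nu$ is symmetric. If the centres are not cospherical, Lemma \ref{lem:geom} forces $\nu=0$. Every posterior log-ratio is then $o(n)$ by \eqref{eq:limit}. Since $\max_j\hat p_n(j)\ge1/M$, the first statement follows.

Now assume the condition in the second statement, and let $s\notin C_i$. Choose $j$ by Lemma \ref{lem:geom}. Invariance under $\sigma_{ij}$ and Lemma \ref{lem:reflect} give $\int h_{ij}(s,\cdot)\,d\nu>0$ for every $\nu\in\cN$. The lower limit of $n^{-1}\sum_{k\le n}h_{ij}(s,\xi_k)$ is one of these integrals. By Lemma \ref{lem:lln}, $\hat p_n(i)$ decays exponentially.

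Conversely, symmetry is necessary by the first statement. If some $\nu\in\cN$ is carried by $H_{ij}$, the limit in \eqref{eq:limit} is zero. This contradicts exponential consistency at $s=c_j$.
\end{proof}

Thus the condition $a_n/n\to0$ in Theorem \ref{th:main} is necessary.

\subsection{Exact knowledge of the profile}
We return to the setting of \cite[Theorem III.4]{ssmr}, in which $\hat\rho=\rho$ and the sequence is bounded. The sequence may now be tailored to $\rho$ and to the centres.

Let $\cP$ be the set of profiles with $\rho(\infty)>0$. It is defined in $C[0,\infty]$ by countably many open conditions, so it is a Baire space. Call $\rho\in\cP$ of \emph{Gaussian type} if $\rho(r)=f(e^{-tr^2})$, where $t>0$, the function $f(u)=\sum_{k\ge0}\alpha_ku^k$ is entire, and
\[
\sum_{k\ge1:\ \alpha_k\ne0}\frac1k=\infty.
\]
Section \ref{sec:ex} shows that standard sensor models have this form.

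\begin{theorem}[Bounded Location Sequences]\label{th:bounded}
Let $\hat\rho=\rho\in\cP$. If the centres are cospherical, one bounded deterministic sequence is exponentially consistent on $S$ for all $\rho$. If they are not, then no bounded deterministic sequence is consistent on $S$ in either of the following cases:
\begin{enumerate}
\item $\rho$ is of Gaussian type;
\item $\rho$ lies outside a certain meagre subset of $\cP$, which depends only on $S$ and the centres.
\end{enumerate}
\end{theorem}
\begin{proof}
If the centres lie on a sphere, take a sequence equidistributed on it. Every $H_{ij}$ passes through the centre of the sphere, so the second part of Theorem \ref{th:rate} applies.

Suppose they do not. For $L\in\N$, let $\mathcal E_L$ be the set of $\rho\in\cP$ for which \eqref{eq:tie}, with $\hat\rho=\rho$, holds for some probability measure $\nu$ on the closure of $B(0,L)$. By Lemma \ref{lem:tie}, every profile that admits a bounded consistent sequence lies in some $\mathcal E_L$.

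No profile of Gaussian type lies in $\mathcal E_L$. Otherwise Lemma \ref{lem:single} and \eqref{eq:odd} would make $\nu$ symmetric, contradicting Lemma \ref{lem:geom}. This proves the first case.

Each $\mathcal E_L$ is closed in $\cP$. Indeed, if $\rho_n\to\rho$ in $\cP$, the corresponding functions $h_{ij}$ converge uniformly, and a subsequence of the corresponding measures converges weakly. It remains to show that profiles of Gaussian type are dense, for then each $\mathcal E_L$ is nowhere dense.

Write $\rho(r)=f(e^{-r^2})$, with $f:[0,1]\to(0,1)$ continuous and increasing. The Bernstein polynomials $B_nf$ are non-decreasing and converge uniformly to $f$. The function $B_nf(u)+e^u/n$ is entire and strictly increasing on $[0,1]$, and all but finitely many of its coefficients are non-zero. For large $n$ it defines a profile of Gaussian type, and these profiles converge to $\rho$.
\end{proof}

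\begin{remark}
Lemma \ref{lem:tie} needs only a dense set of sources. The failure in Theorem \ref{th:bounded} therefore occurs on a set of sources with non-empty interior. The impossibility proofs also use only countably many pairs $(s,\rho)$. By Fubini's theorem they extend to locations drawn at random in advance.
\end{remark}

\section{A consistent control strategy}\label{sec:control}
The controller of \cite[Section VI]{ssmr} arranges the agents around the posterior mean. Lemma \ref{lem:drift} suggests using instead a point shared by the leading cells.

For each family of cells with a common point, fix one such point in advance. After step $n\ge0$, proceed as follows.
\begin{enumerate}
\item List the indices as $i_1,\dots,i_M$ in decreasing order of $\hat p_n$, breaking ties by index.
\item Find the largest $L$ with $C_{i_1}\cap\dots\cap C_{i_L}\ne\emptyset$, and let $m_n$ be the point fixed for this family.
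\item Measure at $\xi_{n+1}=m_n+V_{n+1}$, where $V_{n+1}$ is drawn independently of the past from the density $w_R/W_R$, with $W_R:=\int w_R$.
\end{enumerate}
All locations lie within distance $R$ of $S$, and no state other than $\hat p_n$ is needed.

\begin{theorem}[Consistency in Closed Loop]\label{th:control}
Let $\hat\rho$ be admissible and let $\gamma_0>0$. There is $R_0$ such that, for every $R\ge R_0$, the strategy above is exponentially consistent on $S$ for every true profile with $\gamma(\rho)\ge\gamma_0$.
\end{theorem}
\begin{proof}
If the cells indexed by $A\subset\N_M$ have no common point, then $\max_{i\in A}\Delta_i$ is continuous and positive on the compact set $S$. Choose $\delta>0$ so that each of these finitely many functions exceeds $2\delta$ on $S$. Then for every $s\in S$, the cells indexed by
\[
A':=\{i:\Delta_i(s)\le2\delta\}
\]
have a common point. Choose $R_0\ge8D+2r_2$ so that $\epsilon_R\le\gamma_0\kappa(\delta)/2$ for all $R\ge R_0$.

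Fix $R\ge R_0$, $\rho$ and $s$, and let $c_j$ be a centre nearest to $s$. If $\Delta_l(s)-\Delta_i(s)\ge\delta$, Lemma \ref{lem:drift} gives
\[
\int h_{li}(s,\xi)\,\pi_k(d\xi)\ge\frac{\gamma_0\kappa(\delta)}{2W_R}
\]
at every step, wherever $m_{k-1}$ lies. By Lemma \ref{lem:lln}, $\hat p_n(l)/\hat p_n(i)\to0$ exponentially, a.s. Taking $i=j$ disposes of every index outside
\[
A:=\{i:\Delta_i(s)<\delta\}.
\]

The same bound shows that, after an a.s.\ finite time, every index in $A$ outranks every index outside $A'$. The shortest initial segment of the list that contains $A$ then lies in $A'$, so its cells have a common point. By the maximality of $L$, we have $m_n\in\bigcap_{i\in A}C_i$ from that time on.

Let $i\in A$ with $s\notin C_i$. Since $j\in A$, eventually $m_n\in C_i\cap C_j\subset H_{ij}$. The error term in Lemma \ref{lem:drift} then disappears, and
\[
\int h_{ij}(s,\xi)\,\pi_{n+1}(d\xi)\ge\frac{\gamma_0\,\kappa(\Delta_i(s))}{W_R}>0 .
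\]
Lemma \ref{lem:lln} shows that $\hat p_n(i)$ also decays exponentially.
\end{proof}

\begin{remark}
One radius serves all sources, however close they are to a cell boundary. For $\gamma_0<1$, the profiles covered include a non-empty open set. So on a grid with three centres in a row, Theorem \ref{th:rate} shows that no sequence fixed in advance has the same guarantee.
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Electromagnetic source}
Let $\mathcal Q$ be the standard normal tail function. The planar example in \cite[Section VI]{ssmr} has the profile
\begin{equation}\label{eq:friis}
\rho(r)=f\Big(\frac1{r^2+z^2}\Big),\qquad f(u)=\mathcal Q\Big(\frac{\eta-Pu}{\varsigma}\Big),
\end{equation}
with positive altitude $z$, threshold $\eta$, power constant $P$ and noise level $\varsigma$. This profile is admissible. Theorem \ref{th:main} therefore gives consistency on $S$ even if all four parameters are assumed wrongly. Theorem \ref{th:control} gives exponential consistency once a lower bound on the contrast is known. Periodic sequences fail even with the correct parameters.

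\begin{proposition}
Let $S\subset\R^2$ be convex with non-empty interior, and let $\hat\rho=\rho$ be given by \eqref{eq:friis}. If the centres do not lie on a circle, no periodic sequence is consistent on $S$.
\end{proposition}
\begin{proof}
For a periodic sequence, $\cN$ consists of one finitely supported probability measure $\nu$. Assume consistency. Take an adjacent pair, and choose coordinates $\xi=(a,b)$ with $H_{ij}=\{b=0\}$. By \eqref{eq:tie}, the function
\[
x\mapsto\sum_{(a,b)}\lambda_{ij}(\{(a,b)\})\,f\Big(\frac1{(x-a)^2+b^2+z^2}\Big)
\]
is constant on an interval. Since $f$ is entire, it is constant on $\mathbb C$ minus a finite set. By Liouville's theorem, the factor $f(\cdot)$ for $(a,b)$ is unbounded near $x=a+\mathrm i\sqrt{b^2+z^2}$. The only other factor singular there is the identical one for $(a,-b)$. Their coefficients must cancel, so $\lambda_{ij}$ is odd. Hence $\nu$ is symmetric by \eqref{eq:odd}, contradicting Lemma \ref{lem:geom}.
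\end{proof}

\subsection{Gaussian concentration field}
Thresholding a signal $Pe^{-tr^2}$ in Gaussian noise gives $\rho(r)=f(e^{-tr^2})$, with $f$ as in \eqref{eq:friis}. For $k\ge1$, the coefficient $\alpha_k$ is a non-zero multiple of the Hermite polynomial $\mathrm{He}_{k-1}(\eta/\varsigma)$. Consecutive Hermite polynomials have no common zero, so $\rho$ is of Gaussian type. So is the Poisson detector $\rho(r)=1-\exp(-b-Pe^{-tr^2})$ with background rate $b>0$.

Both profiles are admissible. For either sensor, on a grid with three centres in a row in a convex region with interior, every bounded deterministic sequence is inconsistent on an open set of sources. Theorems \ref{th:main} and \ref{th:control} apply to both.

\section{Conclusion}\label{sec:conc}
The discretised posterior can be made consistent for every source location through the choice of measurement locations alone. For decreasing range profiles, one deterministic sequence does so for all discretisations and all true profiles. Unless the centres are cospherical, any sequence with this robustness must be unbounded and subexponential. Feedback from the ranking of the cells restores bounded locations and an exponential rate. For general known models, the best exponent is given by a max-min formula.

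Several questions remain open. Motion constraints have not been modelled, and the radius $R_0$ in Theorem \ref{th:control} has not been optimised. Theorem \ref{th:bounded} also leaves room for exceptional profiles. In particular, we have not decided whether a bounded aperiodic sequence can be consistent on a grid for the profile \eqref{eq:friis}.

\appendices
\section{Monotone radial functions}
\begin{lemma}\label{lem:shell}
Let $F:\R\to[0,\infty)$ be non-increasing, and constant on $(-\infty,0]$. For $0<b\le T$ and $q\in\{2,3\}$,
\[
\int_{B(0,T)}[F(\|\xi\|-b)-F(\|\xi\|+b)]\,d\xi\le C\Big(b^qF(0)+b\int_0^Tr^{q-2}F(r)\,dr\Big),
\]
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
In polar coordinates, the left side is a constant multiple of
\[
\int_{-b}^{T-b}(r+b)^{q-1}F(r)\,dr-\int_b^{T+b}(r-b)^{q-1}F(r)\,dr .
\]
This is at most $(2b)^qF(0)+\int_b^T[(r+b)^{q-1}-(r-b)^{q-1}]F(r)\,dr$. The bracket equals $2b$ if $q=2$, and $4br$ if $q=3$.
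\end{proof}

\section{Radial kernels on a hyperplane}\label{app:odd}
Write $\xi=(a,b)\in\R^{q-1}\times\R$ and $H=\{b=0\}$. Let $U\subset H$ be non-empty and relatively open, and let $\lambda$ be a finite signed measure on $\R^q$. Oddness refers to the reflection in $H$. For a fixed $t>0$, put
\[
G_k(s):=\int e^{-kt\|s-\xi\|^2}\lambda(d\xi),\qquad k\in\N.
\]

Two classical results are used. The M\"untz theorem \cite[Theorem 15.26]{rudin} implies that, if $\Lambda\subset\N$ and $\sum_{k\in\Lambda}1/k=\infty$, the powers $u^k$ with $k\in\Lambda$ span a dense subspace of $\{\phi\in C[0,1]:\phi(0)=0\}$. The Paley-Wiener theorem \cite[Theorem 19.3]{rudin} states that an entire function of exponential type that is square integrable on $\R$ has a compactly supported Fourier transform.

\begin{lemma}\label{lem:gauss}
If $G_k=0$ on $U$ for all $k\in\Lambda$, where $\sum_{k\in\Lambda}1/k=\infty$, then $\lambda$ is odd.
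\end{lemma}
\begin{proof}
Let $k\in\Lambda$. The function $G_k$ is real analytic, so it vanishes on $H$. On $H$ it is the convolution of a Gaussian with the projection onto $H$ of the measure $e^{-ktb^2}\lambda$. Taking Fourier transforms shows that this projection is zero.

Put $u=e^{-tb^2}\in(0,1]$. We have shown that $\int\mathbf 1_A(a)u^k\,d\lambda=0$ for every Borel set $A$ and every $k\in\Lambda$. By the M\"untz theorem, $u^k$ may be replaced by $\phi(u)$ for any continuous $\phi$ with $\phi(0)=0$. So the image of $\lambda$ under $(a,b)\mapsto(a,|b|)$ is zero, which means that $\lambda$ is odd.
\end{proof}

\begin{lemma}\label{lem:single}
Let $\rho(r)=f(e^{-tr^2})$ be of Gaussian type, and let $\lambda$ have compact support. If $s\mapsto\int\rho(\|s-\xi\|)\,\lambda(d\xi)$ is constant on $U$, then $\lambda$ is odd.
\end{lemma}
\begin{proof}
The function is real analytic, so it is constant on $H$. It equals $\alpha_0\lambda(\R^q)+\sum_{l\ge1}\alpha_lG_l(s)$, and the sum tends to zero as $\|s\|\to\infty$. Hence $\sum_{l\ge1}\alpha_lG_l=0$ on $H$.

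Suppose that some term of this sum is not identically zero on $H$, and let $k$ be the smallest index of such a term. Let $\lambda$ be supported in $B(0,L)$. Since $\sum_l|\alpha_l|<\infty$, for $s\in H$ with $\|s\|\ge L$ we have
\[
|G_k(s)|\le\frac1{|\alpha_k|}\sum_{l>k}|\alpha_lG_l(s)|\le Ce^{-(k+1)t(\|s\|-L)^2}.
\]
For a unit vector $v\in H$, define
\[
E(\zeta):=\int e^{2kt\zeta\,v\cdot\xi-kt\|\xi\|^2}\lambda(d\xi),\qquad\zeta\in\mathbb C .
\]
This function is entire and of exponential type. For real $x$, it satisfies $E(x)=e^{ktx^2}G_k(xv)=O(e^{-tx^2/2})$. Its Fourier transform is therefore entire, and it has compact support by the Paley-Wiener theorem. So $E=0$. As $v$ was arbitrary, $G_k=0$ on $H$, which is a contradiction.

Thus $G_k=0$ on $H$ whenever $k\ge1$ and $\alpha_k\ne0$, and Lemma \ref{lem:gauss} applies.
\end{proof}
\end{document}
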